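# A SHORT PROOF OF A CORRECTED $L^4$ CONVERGENCE THEOREM FOR PARTICLE FILTERS WITH UNBOUNDED TEST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle filters approximate filtering distributions by weighted random samples. Mbalawata & Särkkä (2014) state that a modified particle filter has fourth-moment error $O(N^{-2})$ if its weights have a bounded conditional seventh moment and $|\phi|^4g$ is bounded, where $\phi$ is the test function and $g$ a bounded likelihood. We show that this statement is false as printed, and we give a short, self-contained proof of a corrected version. Outside an event of probability $O(N^{-2})$, the algorithm terminates and converges in $L^4$ under the original assumptions, even with a third weight moment in place of the seventh. Outside the same event, the stated rate holds under the seventh-moment condition if $|\phi|^6g$ is bounded. Examples show that the exponent six cannot be lowered and that the exceptional event cannot in general be removed.

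***Index Terms***— Particle filter convergence, unbounded importance weights, unbounded test functions, counterexamples

## 1. INTRODUCTION

In a filtering problem, a hidden state $x_t\in\mathbb R^n$ is estimated from measurements $y_t\in\mathbb R^m$ generated by the model

$$x_0\sim\pi_0,\qquad x_t\sim f(x_t\mid x_{t-1}),\qquad y_t\sim g(y_t\mid x_t), \tag{1}$$

where $f$ and $g$ are conditional probability densities [1]. The measurements are fixed throughout, and $\pi_t$ denotes the distribution of $x_t$ given $y_{1:t}$. For a measure $\nu$ and a measurable function $\phi$, write $(\nu,\phi)=\int\phi\,\mathrm d\nu$, and put

$$g_t(x)=g(y_t\mid x),\qquad Q_t\phi(\xi)=\int \phi(x)\,g_t(x)\,f(x\mid\xi)\,\mathrm dx .$$

Prediction and update then combine into the recursion

$$(\pi_t,\phi)=\frac{(\pi_{t-1},Q_t\phi)}{z_t},\qquad z_t=(\pi_{t-1},Q_t1). \tag{2}$$

This paper concerns the $L^4$ convergence theorem of Mbalawata and Särkkä [2, Theorem 4.5] for a particle approximation of (2). That theorem cannot be proved as printed, because Section 5 gives counterexamples to it. We prove it with two corrections: an event of probability $O(N^{-2})$ is excluded, and the rate requires a stronger condition on the test function. The examples show that both corrections are needed.

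## 2. PARTICLE FILTERING

A particle filter replaces $\pi_t$ by the empirical measure $\pi_t^N$ of $N$ random points. For bounded test functions and bounded weights, error estimates follow from a standard induction on time [3, 4]. For bounded test functions and the standard filter, [5] obtains the $L^4$ rate from a bounded conditional fourth moment of the weights.

Moment bounds for unbounded test functions were studied by Hu, Schön and Ljung [6, 7], and limit theorems for such functions can be found in [8, 9]. For a single importance sampling step with independent, identically distributed samples, see [10, Theorem 2.3] and [11, Theorem 2.2]. These two results assume moments of the test function under the importance distribution, which we do not require.

## 3. MODIFIED PARTICLE FILTER

The filter of [6] redraws its particles until their average weight reaches a threshold $\gamma_t>0$. It was extended to a general importance density $q$ with bounded weights in [12], and with unbounded weights in [2]. As usual, $q(x\mid\xi,y_t)>0$ wherever $g_t(x)f(x\mid\xi)>0$. Writing $\mathrm E_q[\,\cdot\mid\xi]$ for expectation over $x\sim q(\cdot\mid\xi,y_t)$, we have

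$$w_t(x,\xi)=\frac{g_t(x)f(x\mid\xi)}{q(x\mid\xi,y_t)},\qquad \mathrm E_q[w_t\phi\mid\xi]=Q_t\phi(\xi). \tag{3}$$

Fix numbers $\alpha^i_j\ge0$ with $\sum_i\alpha^i_j=\sum_j\alpha^i_j=1$.

---

**Algorithm 1** Modified particle filter

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $t=1$.
2. Independently for each $i$, choose the parent $\xi^i=x_{t-1}^j$ with probability $\alpha^i_j$, draw $\bar x^i\sim q(\cdot\mid\xi^i,y_t)$, and set $w^i=w_t(\bar x^i,\xi^i)$.
3. If $N^{-1}\sum_i w^i<\gamma_t$, reject these draws and repeat step 2.
4. Form $\tilde\pi_t^N=\sum_i w^i\delta_{\bar x^i}\big/\sum_i w^i$.
5. Draw $x_t^1,\dots,x_t^N$ independently from $\tilde\pi_t^N$.
6. Increase $t$ by one and go to step 2.

---

The output is $\pi_t^N=N^{-1}\sum_i\delta_{x_t^i}$. Each weight is evaluated at the parent actually chosen, in agreement with the unbiasedness identity [2, Eq. (18)].

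Call one execution of step 2 a *pass*. Let $\mathcal F_{s-1}$ be the history through time $s-1$, and let $p_s$ be the conditional probability, given $\mathcal F_{s-1}$, that a pass at time $s$ is rejected. Set $p_s=1$ if time $s$ is never reached. Fix any $\epsilon\in(0,1)$ and define

$$\Omega_t=\{p_1\le\epsilon,\dots,p_t\le\epsilon\}\in\mathcal F_{t-1},\qquad e_t(\phi)=\mathrm E\Big[\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|^4\,1_{\Omega_t}\Big], \tag{4}$$

with $\Omega_0$ the whole sample space. On $\Omega_t$, the algorithm almost surely completes time $t$. The conditional estimates in [2] use a bound $p_s\le\epsilon$ as though it held for every history. When it does hold for every history, $e_t(\phi)$ is the unrestricted fourth moment of the error.

## 4. CONVERGENCE RESULT

Fix $t\ge1$, and let $\|\cdot\|$ be the supremum norm. We make the following assumptions, with $s=1,\dots,t$.

**Assumption 4.1.** *The thresholds satisfy $z_s>\gamma_s>0$.*

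**Assumption 4.2.** *The likelihoods satisfy $\|g_s\|\le c_g<\infty$.*

**Assumption 4.3.** *The test function satisfies $\|\phi^4g_t\|\le C<\infty$.*

**Assumption 4.4.** *The weights satisfy $\sup_\xi\mathrm E_q[w_s^3\mid\xi]\le M<\infty$.*

These follow from the assumptions of [2], where $f$ is also bounded and the seventh weight moment replaces the third. That moment is called finite in [2]. We read this as bounded uniformly in the parent, which is how the proof there uses it. As in [2], put

$$\|\phi\|_{t,4}=\max\{1,\ (\pi_s,\phi^4)^{1/4},\ s=0,\dots,t\}.$$

**Theorem 4.5.** *Under Assumptions 4.1–4.4, Algorithm 1 has the following properties.*

*i. $\mathrm P(\Omega_t^c)=O(N^{-2})$. Hence, however the runs for different $N$ are coupled, almost surely only finitely many of them enter an infinite loop by time $t$.*

*ii. $e_t(\phi)\to0$ as $N\to\infty$. If in addition*

$$\sup_\xi\mathrm E_q[w_t^3\phi^4\mid\xi]<\infty, \tag{5}$$

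*then there is a constant $c_t$, independent of $N$, such that*

$$e_t(\phi)\le c_t\,\frac{\|\phi\|_{t,4}^4}{N^2}. \tag{6}$$

As in [2], the constant may depend on $\phi$. The printed theorem asserts (6) without (5) and without the indicator in (4).

*Proof.* We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $t$, $\epsilon$ and the constants in the assumptions. The idea is that Assumption 4.3 makes $Q_t\phi$ bounded, so the induction on time involves bounded functions only. We start from the classical fourth-moment computation.

**Lemma 4.6.** *Let $\nu^N$ be the empirical measure of independent random variables $X_1,\dots,X_N$, and let $\nu$ be the average of their laws. If $(\nu,h^4)<\infty$, then*

$$\mathrm E\big[(\nu^N-\nu,h)^4\big]\le\frac{3(\nu,h^2)^2}{N^2}+\frac{16(\nu,h^4)}{N^3}\le\frac{19(\nu,h^4)}{N^2}.$$

*Proof.* For $Y_i=h(X_i)-\mathrm Eh(X_i)$, independence gives $\mathrm E(\sum_iY_i)^4\le3(\sum_i\mathrm EY_i^2)^2+\sum_i\mathrm EY_i^4$. Now use $\mathrm EY_i^2\le\mathrm Eh(X_i)^2$ and $\mathrm EY_i^4\le16\,\mathrm Eh(X_i)^4$. ■

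Center the test function by setting $\psi=\phi-(\pi_t,\phi)$. By (2), $(\pi_t,\phi)^4\le(\pi_t,\phi^4)\le C/z_t$. Hence $\psi^4g_t\lesssim1$, and also $|\psi|g_t\le(1+\psi^4)g_t\lesssim1$. Together with (2), this gives

$$\|Q_t\psi\|\lesssim1,\qquad\|Q_t(\psi^4)\|\lesssim1,\qquad(\pi_{t-1},Q_t\psi)=0. \tag{7}$$

**Lemma 4.7.** *Let $r_N(\xi)=\mathrm E_q[w_t\psi^4\min(1,w_t/N)^2\mid\xi]$. Then*

$$e_t(\phi)\lesssim e_{t-1}(Q_t\psi)+N^{-2}+\mathrm E\big[(\pi_{t-1}^N,r_N)\,1_{\Omega_{t-1}}\big]. \tag{8}$$

*Proof.* Condition on $\mathcal F_{t-1}$ and work on $\Omega_t$. Let $\eta^N$ be the empirical measure of the pairs $(\bar x^i,\xi^i)$ in a pass. Write $w=w_t$ and split $\psi=u+v$, where $u=\psi1_{\{w\le N\}}$ and $v=\psi1_{\{w>N\}}$. For any measure $\nu$ on pairs, Hölder's inequality gives

$$(\nu,wv)^4\le(\nu,w)^3\,(\nu,wv^4). \tag{9}$$

The accepted pass satisfies $(\tilde\pi_t^N,\psi)=(\eta^N,wu+wv)/(\eta^N,w)$ and $(\eta^N,w)\ge\gamma_t$. Apply Lemma 4.6 to the resampling step, and then (9) with $\nu=\eta^N$:

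$$\begin{aligned}\mathrm E\big[(\pi_t^N,\psi)^4\mid\text{accepted pass}\big]&\lesssim(\tilde\pi_t^N,\psi)^4+N^{-2}(\tilde\pi_t^N,\psi^4)\\&\lesssim(\eta^N,wu)^4+(\eta^N,wv^4)+N^{-2}(\eta^N,w\psi^4)=:Z .\end{aligned}$$

The accepted pass has the law of a single pass conditioned on an event of probability at least $1-\epsilon$. Since $Z\ge0$, at the cost of a factor $(1-\epsilon)^{-1}$ we may compute its mean for an unconditioned pass. In such a pass the pairs are independent. Since $\sum_i\alpha_j^i=1$, their average law is

$$\eta(\mathrm dx,\mathrm d\xi)=q(x\mid\xi,y_t)\,\mathrm dx\;\pi_{t-1}^N(\mathrm d\xi).$$

By Lemma 4.6, the mean of $Z$ is therefore at most a constant times

$$(\eta,wu)^4+\frac{(\eta,w^2u^2)^2+(\eta,w\psi^4)}{N^2}+\Big(\eta,\ \frac{w^4u^4}{N^3}+wv^4\Big).$$

The last term is at most $(\pi_{t-1}^N,r_N)$, by the definitions of $u$ and $v$. The middle term is $\lesssim N^{-2}$, because $(\eta,w\psi^4)\lesssim1$ by (3) and (7), and $(\eta,w^2u^2)^2\le(\eta,w^3)(\eta,w\psi^4)$ by the Cauchy–Schwarz inequality. For the first term, (9) and $(\eta,w)\le c_g$ give

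$$(\eta,wu)^4\lesssim(\eta,w\psi)^4+(\eta,wv^4)\le(\pi_{t-1}^N,Q_t\psi)^4+(\pi_{t-1}^N,r_N).$$

Integrating over $\Omega_t\subset\Omega_{t-1}$ and using $(\pi_{t-1},Q_t\psi)=0$ proves (8). ■

*Bounded test functions.* We claim that for all bounded $h$,

$$e_s(h)\lesssim\|h\|^4/N^2,\qquad s=0,\dots,t. \tag{10}$$

For $s=0$ this is Lemma 4.6. For the induction step, scale so that $\|h\|\le1$, and apply Lemma 4.7 to $h$ at time $s$, with $C=c_g$. Then $\|Q_s\psi\|\le2c_g$ and $r_N\le16M/N^2$, so all three terms on the right of (8) are $\lesssim N^{-2}$.

*Part ii.* By (7) and (10), $e_{t-1}(Q_t\psi)\lesssim N^{-2}$, so only the last term of (8) remains. If (5) holds, then $\|r_N\|\le N^{-2}\sup_\xi\mathrm E_q[w_t^3\psi^4\mid\xi]=O(N^{-2})$. This proves (6), since $\|\phi\|_{t,4}\ge1$.

Without (5), we still have $0\le r_N\le Q_t(\psi^4)\lesssim1$, and $r_N\to0$ pointwise by dominated convergence. The last term of (8) is at most $(\pi_{t-1},r_N)+e_{t-1}(r_N)^{1/4}$. This tends to zero by dominated convergence and (10).

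*Part i.* Let $d=(z_s-\gamma_s)/2$. Given $\mathcal F_{s-1}$, the average weight in a pass at time $s$ has mean $(\pi_{s-1}^N,Q_s1)$ and variance at most $M^{2/3}/N$. If this mean is at least $z_s-d$, Chebyshev's inequality gives $p_s\le M^{2/3}/(Nd^2)$. For $N\ge M^{2/3}/(\epsilon d^2)$, Markov's inequality and (10) thus yield

$$\mathrm P(\Omega_{s-1}\setminus\Omega_s)\le d^{-4}\,e_{s-1}(Q_s1)\lesssim N^{-2}.$$

Summing over $s\le t$ and applying the Borel–Cantelli lemma completes the proof of Theorem 4.5. ■

**Corollary 4.8.** *Under Assumptions 4.1–4.4, the bound (6) holds in each of the following cases.*

*a. $\sup_\xi\mathrm E_q[w_t^7\mid\xi]<\infty$ and $\phi^6g_t$ is bounded.*

*b. $w_t$ is bounded.*

*c. $w_t\phi^4\le K(1+w_t)$ for a constant $K$. This covers bounded $\phi$, and also the bootstrap filter $q=f$.*

*In case c, (6) remains true when $\Omega_t$ in (4) is replaced by the whole event that the algorithm completes time $t$.*

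*Proof.* In case a, (5) follows from Hölder's inequality, since $w_t^3\phi^4=(w_t\phi^6)^{2/3}(w_t^7)^{1/3}$ and $\mathrm E_q[w_t\phi^6\mid\xi]\le\|\phi^6g_t\|$. In case b, the supremum in (5) is at most $C\|w_t\|^2$. In case c, it is at most $K(M^{2/3}+M)$.

In case c, moreover, every accepted pass satisfies $(\tilde\pi_t^N,\phi^4)\le K(1+1/\gamma_t)$. By Jensen's inequality, this also bounds the mean of $(\pi_t^N,\phi)^4$ given everything before resampling. Completed runs outside $\Omega_t$ therefore add only $O(\mathrm P(\Omega_t^c))=O(N^{-2})$ to the fourth moment of the error. ■

**Remark 4.9.** The argument in [2] imports five lemmas and the initialization and resampling steps from [6], and further estimates from [12]. Three parts of it have no counterpart above.

- There is no second induction for $\mathrm E[(\pi_t^N,\phi^4)]$, because only bounded functions are carried backwards in time.
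- There is no estimate of the bias caused by rejection, because the conditioning is removed from the nonnegative variable $Z$ as a whole.
- There is no separate error bound for the denominator, because $\psi$ is centered.

The individual tools are known. Induction over bounded functions and centering are standard [3, 4, 10]. A version of Lemma 4.6 and the conditioning factor $(1-\epsilon)^{-1}$ appear in [6]. Restricting to an event on which the particle system survives is familiar from [4]. Truncation at a level depending on $N$ is classical; for its use with importance weights, see [8, 13].

## 5. EXAMPLES

We now show why the printed statement has to change. In all examples, $n=m=t=1$, $y_1=0$, and $\pi_0$ is uniform on $(0,1)$. We specify only the likelihood $g_1:\mathbb R\to[0,1]$. It comes from a bounded measurement density: take $g(y\mid x)=g_1(x)e^{-2g_1(x)|y|}$ if $g_1(x)>0$, and $g(y\mid x)=1_{[1,2]}(y)$ otherwise. Each example satisfies all the assumptions of [2].

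**Example 5.1 (the exponent six is needed).** Fix $4\le a<6$ and $\delta>0$. For $x\ge1$ let

$$f(x\mid\xi)=\delta x^{-1-\delta},\quad q(x\mid\xi,y_1)=(7+\delta)x^{-8-\delta},\quad g_1(x)=x^{-6},\quad\phi(x)=x^{6/a},$$

and let all four vanish for $x<1$. With $b=\delta/(7+\delta)$, we have

$$w_1=bx\ \ (x\ge1),\qquad\mathrm E_q[w_1^7\mid\xi]=b^6,\qquad\phi^4g_1\le\phi^ag_1\le1,\qquad z_1=\frac{\delta}{6+\delta}>b .$$

Also $\|\phi\|_{1,4}^4\le1/z_1$. Choose $\gamma_1=b$. No pass is ever rejected, so $\mathrm P(\Omega_1)=1$.

The events $A_i=\{\bar x^i\ge4N>\sum_{j\ne i}\bar x^j\}$ are disjoint. The $\bar x^j$ are independent with mean less than $2$, so Markov's inequality gives $\mathrm P(A_i)\ge\frac12(4N)^{-7-\delta}$. On $A_i$, particle $i$ carries more than half of the total weight. Hence, for large $N$,

$$(\tilde\pi_1^N,\phi)-(\pi_1,\phi)\ge\tfrac12(4N)^{6/a}-(\pi_1,\phi)\ge\tfrac14(4N)^{6/a}\quad\text{on }A_i .$$

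Resampling is conditionally unbiased, so by Jensen's inequality it cannot reduce the fourth moment of the error. Summing over $i$, we find $c>0$ such that for large $N$,

$$\mathrm E\Big[\big|(\pi_1^N,\phi)-(\pi_1,\phi)\big|^4\Big]\ge c\,N^{24/a-6-\delta}. \tag{11}$$

For $a=4$, the right side is $cN^{-\delta}$ with $\delta>0$ arbitrary. This disproves [2, Theorem 4.5(ii)], and shows that its assumptions guarantee no polynomial rate. For every $a\in[4,6)$, a small $\delta$ makes the exponent in (11) larger than $-2$, so Corollary 4.8a is sharp. The step that fails in [2] is Eq. (19), which bounds $\mathrm E_q[w\phi^8\mid\xi]$ through fourth moments of $\phi$. Here, for $a=4$, that expectation is infinite.

For the next two examples, let $I_j=[j,j+1)$ and $\gamma_1=1/5$. For $\xi\in(0,1)$ put $k=\lfloor1/\xi\rfloor$, and for other $\xi$ put $k=1$. Let $f(\cdot\mid\xi)=\frac12(1_{I_0}+1_{I_k})$.

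**Example 5.2 (an infinite loop is possible for every $N$).** Take $q=f$ and $g_1=1_{I_1}$, so that $z_1=1/4>\gamma_1$. With probability $2^{-N}$, all initial particles lie in $(0,1/2]$. Every weight in every pass is then zero. Thus [2, Theorem 4.5(i)] fails if it is read as almost sure termination for each fixed large $N$. It holds in the sense of Theorem 4.5i above.

**Example 5.3 (the exceptional event is needed).** Let $g_1=1/j!$ and $\phi=2^j$ on $I_j$ for $j\ge1$, and let both vanish elsewhere. Take

$$q(\cdot\mid\xi,y_1)=\Big(1-\frac1{2\,k!}\Big)1_{I_0}+\frac1{2\,k!}\,1_{I_k}.$$

Then $z_1\ge1/4$, and $\phi^ag_1$ is bounded for every $a>0$. The weight is $0$ on $I_0$ and $1$ on $I_k$. Each pass is accepted with positive probability, so the algorithm terminates almost surely.

With probability $j^{-N}$, all initial particles lie in $(0,1/j]$. Every particle of positive weight then has $\phi\ge2^j$. Consequently, for every $N$,

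$$\mathrm E\big[(\pi_1^N,\phi)^4\big]\ge\sup_{j\ge1}16^j\,j^{-N}=\infty .$$

The unrestricted error therefore has an infinite fourth moment, although the weights are bounded and (5) holds.

## 6. CONCLUSION

The $L^4$ theorem of [2] is false as printed, but a corrected version follows from the one-step inequality (8) and a single induction over bounded functions. Under Assumptions 4.1–4.4, which involve only a third weight moment, the modified filter terminates and converges in $L^4$ outside an event of probability $O(N^{-2})$. Outside that event, the fourth moment of the error is $O(N^{-2})$ under (5), and in particular when the conditional seventh weight moment and $\phi^6g_t$ are bounded. In general, the exponent six cannot be lowered and the exceptional event cannot be dropped.
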